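# Generic rates of duality for generalized problems in complex programming

Claude

*Autonomous unpublished manuscript*

We study the complex program

$$\text{minimize }\ \operatorname{Re} f(z,\bar z)+\max\{\operatorname{Re}\kappa^Hz\mid \kappa\in K\}\quad\text{subject to }\ Az-b+\mu\in S\ \text{ for some }\mu\in M,\quad z\in T,$$

together with its Mahajan–Vartak dual. Here $K,M$ are compact convex sets, $S,T$ are polyhedral cones, and $f$ is analytic with convex real part. We assume that an optimal solution exists, but impose no qualification on the constraints.

Fix $M,S,T$. For almost every complex matrix $A$, and simultaneously for all $b,K,f$, dual multipliers of norm at most $R$ leave a gap $O(R^{-1/(\theta-1)}\log^4R)$. The number $\theta$ is the largest contribution of a nonzero face of $AT$ of real codimension $k\ge1$. Such a face contributes $2k$ if it spans a complex subspace, and $k+1$ otherwise. For $S=\{0\}$ and each $T$, we construct one set $M$ for which this exponent cannot be improved, for almost every $A$ with $AT$ neither $\{0\}$ nor the whole space.

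## Introduction

Mahajan and Vartak [8] extended the duality theory of Levinson [5], Smiley [13] and Mond [9] to constraints containing a compact convex set $M$. Their direct duality theorem requires a hypothesis on $M$ at every dual feasible multiplier. Without it, the dual may have no optimal solution. Convex analysis then still gives equality of the two values ([10]; see [1] for general criteria), but it does not say how large a multiplier is needed to come near the common value.

Estimates of this kind come from error bounds. Those known without a qualification use special structure, as for linear matrix inequalities [14], amenable cones [6] and convex polynomial systems [16]. For the first and last of these classes, the reciprocal of the exponent can be exponential in the size of the problem. Genericity theorems such as [2] discard the degenerate right-hand sides. Schurr, Tits and O'Leary [12] obtain a zero gap in conic programming for almost every real matrix and all right-hand sides, but no rate.

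Here $M$ is an arbitrary compact convex set and no right-hand side is discarded. Theorem 3 contains the theorem of [8] and supplies, for almost every $A$, a rate that needs no hypothesis on $M$. Theorem 4 shows that its exponent is exact when $S=\{0\}$.

Complex matrices form a null set among real linear maps, so generic statements about real programs do not transfer to them. Indeed, our main finding is that complex structure changes the exponent. A face spanning a complex subspace has exponent $2k$, and one additional real direction removes this doubling. Circular symmetry of the data lowers the exponent to $k$.

The geometric antecedents are the theorems of Ewald, Larman and Rogers [3] and Zalgaller [15]: almost no real subspace has a translate supporting a given convex body along a segment (see [11]). From [3] we take the method of packing Macbeath regions [7] near the boundary. Theorem 2 and part (i) of Theorem 3 are standard convex analysis, included for completeness.

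## Notations and terminology

We regard $\mathbb C^m$ as a Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^Hy$ and closed unit ball $B$. Dimensions and orthogonal complements are real unless stated otherwise. The orthogonal projection onto a subspace $L$ is $P_L$, and $\Pi=P_{L^\perp}$ when $L$ is understood. We write

$$\sigma_C(v)=\max_{x\in C}\langle v,x\rangle,\qquad S^*=\{v\mid\langle v,s\rangle\ge0\text{ for all }s\in S\}.$$

A set $C$ is *circled* if $e^{i\varphi}C=C$ for all real $\varphi$. The letter $c$ denotes positive constants that may change from line to line.

Let $A\in\mathbb C^{m\times n}$ and $b\in\mathbb C^m$. Let $K\subset\mathbb C^n$ and $M\subset\mathbb C^m$ be nonempty compact convex sets, and let $T\subset\mathbb C^n$ and $S\subset\mathbb C^m$ be polyhedral cones. Let $f$ be analytic on $\mathbb C^{2n}$, with $z\mapsto\operatorname{Re}f(z,\bar z)$ convex. The gradient of this real function is

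$$\gamma(u)=\overline{\nabla_1f(u,\bar u)}+\nabla_2f(u,\bar u),$$

where $\nabla_1,\nabla_2$ refer to the two groups of variables. The programs of [8] read as follows.

PROBLEM P (Primal):

$$\text{minimize }F(z)=\operatorname{Re}f(z,\bar z)+\sigma_K(z)\quad\text{subject to } z\in Z(b),$$

where $Z(y)=\{z\in T\mid Az-y\in S-M\}$.

PROBLEM D (Dual):

$$\text{maximize }g(u,v)=\operatorname{Re}f(u,\bar u)-\langle\gamma(u),u\rangle+\langle b,v\rangle-\sigma_M(v)$$

$$\text{subject to }\ \gamma(u)+\kappa-A^Hv\in T^*\ \text{ for some }\kappa\in K,\qquad v\in S^*.$$

For an optimal solution $z^0$ of Problem P, put

$$\Gamma(R)=\inf\{F(z^0)-g(z^0,v)\mid (z^0,v)\text{ is feasible for Problem D},\ |v|\le R\},$$

with $\inf\emptyset=\infty$. We also use

$$Z_0(y)=\{z\in T\mid Az-y\in S\},\qquad M_0=\{\mu\in M\mid Z_0(b-\mu)\ne\emptyset\}.$$

The set $M_0$ is compact and convex, being the intersection of $M$ with a polyhedron.

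DEFINITION. Let $L\subset\mathbb C^m$ be a real subspace of codimension $k$, with $0<k<2m$. Put

$$\theta(L)=\begin{cases}2k&\text{if }iL=L,\\ k+1&\text{otherwise.}\end{cases}$$

For a polyhedral cone $Q\subset\mathbb C^m$, let $\theta(Q)$ be the maximum of $\theta(\operatorname{span}\Phi)$ over the faces $\Phi$ of $Q$ with $0<\dim\Phi<2m$. Here $Q$ counts as a face of itself. No such face exists only when $Q=\{0\}$ or $Q=\mathbb C^m$, and then we put $\theta(Q)=2$.

By the *circled case* we mean that $M$ is circled, $S$ and $T$ are complex subspaces, and $\{0\}\ne AT\ne\mathbb C^m$.

For $\theta\ge2$ put

$$\omega_\theta(t)=t^{1/\theta}\bigl(2\theta+\log^+(1/t)\bigr)^2,\qquad\omega_\theta(0)=0.$$

This function is increasing, and $\omega_\theta(t)/t$ is decreasing. Consequently $\omega_\theta(\lambda t)\le\lambda\omega_\theta(t)$ for $\lambda\ge1$, and $t\le c\,\omega_\theta(t)$ on bounded intervals.

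## Preliminary results

We begin with three known results.

RESULT 1 ([8], Theorems 2 and 3). No feasible value of Problem D exceeds a feasible value of Problem P. An optimal solution $z^0$ of Problem P minimizes $H(z)=\langle\gamma(z^0),z\rangle+\sigma_K(z)$ over $Z(b)$.

RESULT 2 ([8], Theorem 4). Let $z^0$ be optimal for Problem P. Suppose that $\sigma_M(v)=\sigma_{M_0}(v)$ for every $v$ such that $(z^0,v)$ is dual feasible. Then some dual feasible $(z^0,v)$ satisfies $g(z^0,v)=F(z^0)$.

RESULT 3 (Hoffman [4]). There is $c=c(A,S,T)$ such that $\operatorname{dist}(z,Z_0(y))\le c\operatorname{dist}(Az-y,S)$ whenever $z\in T$ and $Z_0(y)\neq\emptyset$.

Result 2 is not used below; it will be recovered from Theorem 3.

Let $V\subset\mathbb C^n$ be a real subspace. Then

$$V=\mathbb Ce_1+\dots+\mathbb Ce_s+\mathbb Re_{s+1}+\dots+\mathbb Re_t,$$

where the first $s$ vectors form a complex basis of $V\cap iV$ and all the $e_j$ are independent over $\mathbb C$. The vectors $Ae_j$ can be prescribed freely, so $\dim AV=\min\{\dim V,2m\}$ for some $A$. Since minors are polynomials, this equality holds for almost every $A$.

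The central estimate concerns long chords lying close to a supporting hyperplane. Let $C\subset\mathbb C^m$ be nonempty, compact and convex. Suppose that $1\le\ell=\dim V<2m$, and put $k=2m-\ell$. A *$(\delta,\varepsilon)$-witness* for $A$ is a triple $(x,y,\xi)$ with

$$x,y\in C,\quad x-y\in AV,\quad|x-y|=\delta,\quad|\xi|=1,\quad\xi\perp AV,\quad\sigma_C(\xi)-\langle\xi,x\rangle\le\varepsilon .$$

Fix $\tau\ge1$. Let $\mathcal B(\delta,\varepsilon)$ be the compact set of matrices that have such a witness and satisfy

$$\|A\|\le\tau,\qquad |Az|\ge|z|/\tau\quad(z\in V).\tag{1}$$

Give the entries of $A$ independent standard Gaussian real and imaginary parts.

LEMMA 1. *There is $c=c(C,V,\tau)$ such that, for $0<4\varepsilon\le\delta^2<1$, the probability of $\mathcal B(\delta,\varepsilon)$ is at most*

(a) *$c\,\varepsilon\log(1/\varepsilon)\,\delta^{-k-1}$, if $V$ is not a complex subspace;*

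(b) *$c\,\varepsilon^{1/2}\delta^{-k}$, if $V$ is a complex subspace;*

(c) *$c\,\varepsilon\,\delta^{-k}$, if $V$ is a complex subspace and $C$ is circled.*

Proof. *Step 1: a packing.* Put $D=C+B$, and for $p\in D$ let $W(p)=(D-p)\cap(p-D)$. Suppose that $p'=p+h_0/2$ with $h_0\in W(p)$. The identities

$$p'\pm\tfrac12h=\tfrac12(p+h_0)+\tfrac12(p\pm h),\qquad p\pm\tfrac23h=\tfrac23(p'\pm h)+\tfrac13(p-h_0)$$

give $\frac12W(p)\subset W(p')\subset\frac32W(p)$. Hence we have Macbeath's property: if $p+\frac12W(p)$ meets $\tilde p+\frac12W(\tilde p)$, then $W(p)\subset3W(\tilde p)$.

To a witness attach $e=(x-y)/2$ and $p=(x+y)/2+(1-\varepsilon)\xi$. Since $(1-\varepsilon)^2+\varepsilon\le1$ and $\sigma_D(\xi)-\langle\xi,p\rangle\le2\varepsilon$, we have

$$[-e,e]+\{h\perp\xi\mid|h|\le\sqrt\varepsilon\}\ \subset\ W(p)\ \subset\ \{h\mid|\langle h,\xi\rangle|\le2\varepsilon\}.\tag{2}$$

Also $\varepsilon B\subset W(p)$. Among the witnesses of all the matrices, choose a maximal family for which the sets $p_j+\frac12W(p_j)$ are disjoint. This family is finite. Denote its normals by $\xi_j$, and put $W_j=3W(p_j)$.

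The disjoint sets lie in $D$, within $3\varepsilon$ of its boundary. They therefore miss $x_0+(1-4\varepsilon)(D-x_0)$, where $x_0$ is a fixed point of $C$. Thus

$$\sum_j\operatorname{vol}W_j\le c\,\varepsilon.\tag{3}$$

By maximality, every witness can be assigned an index $j$ with $W(p)\subset W_j$. For that index, (2) gives

$$|\langle h,\xi_j\rangle|\le6\sqrt\varepsilon\,|h|\qquad\text{for all }h\perp\xi.\tag{4}$$

*Step 2: counting.* Let $V_\delta=\{z\in V\mid\delta/(4\tau)\le|z|\le\tau\delta\}$. Let $E_j$ be the event $|P_VA^H\xi_j|\le6\tau\sqrt\varepsilon$, and put

$$I_j(A)=\mathbf 1_{E_j}\cdot\operatorname{vol}_\ell\{z\in V_\delta\mid Az\in W_j\}.$$

Suppose that $A\in\mathcal B(\delta,\varepsilon)$ has a witness assigned to $j$. By (1) and (4), the event $E_j$ occurs. By (2), the set $W_j$ contains the cylinder

$$\{\alpha e+h\mid\tfrac12\le\alpha\le1,\ h\in AV,\ h\perp e,\ |h|\le\sqrt\varepsilon\},$$

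whose points have norm between $\delta/4$ and $\delta$. Pulling it back to $V$ yields

$$I_j(A)\ge c\,\delta\,\varepsilon^{(\ell-1)/2}.\tag{5}$$

*Step 3: conditioning.* Fix $z\in V_\delta$, and put $\hat z=z/|z|$ and $t(\hat z)=\operatorname{dist}(i\hat z,V)$. We can write

$$A^H\xi_j=\hat z\,(A\hat z)^H\xi_j+w,$$

where $w$ is a standard Gaussian vector in $(\mathbb C\hat z)^\perp$, independent of $Az$.

On the $(\ell-1)$-dimensional space $V\cap\hat z^\perp$, the covariance of $P_Vw$ is the quadratic form $y\mapsto|y|^2-\langle y,i\hat z\rangle^2$. If $\ell\ge2$, one of its eigenvalues is $t(\hat z)^2$ and the others equal $1$. Hence

$$\Pr(E_j\mid Az)\le\frac{c\,\varepsilon^{(\ell-1)/2}}{\max\{t(\hat z),\sqrt\varepsilon\}}.\tag{6}$$

This also holds for $\ell=1$, where $t(\hat z)=1$. Moreover, for measurable $X\subset\mathbb C^m$,

$$\Pr(Az\in X)\le c\,\delta^{-2m}\operatorname{vol}X.\tag{7}$$

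(a) Here $t(\hat z)$ is the norm of a nonzero real linear function of $\hat z$. The mean of $1/\max\{t,\sqrt\varepsilon\}$ over the unit sphere of $V$ is therefore at most $c\log(1/\varepsilon)$. Integrating (6) and (7) over $V_\delta$ gives

$$\mathbb E I_j\le c\,\delta^{-k}\varepsilon^{(\ell-1)/2}\log(1/\varepsilon)\operatorname{vol}W_j.$$

Sum over $j$ and compare with (3) and (5).

(b) Now $t=0$, but $iz\in V$. On $E_j$ we therefore have

$$|\langle Az,i\xi_j\rangle|=|\langle A(iz),\xi_j\rangle|\le6\tau^2\delta\sqrt\varepsilon .$$

Let $X_j$ be the part of $W_j$ in this slab. Let $a$ be the area of the central section of $W_j$ orthogonal to $i\xi_j$. Since $W_j$ is symmetric and convex, no parallel section is larger, by Brunn's theorem. Thus $\operatorname{vol}X_j\le c\,\delta\sqrt\varepsilon\,a$.

By (2), $\pm\sqrt\varepsilon\,i\xi_j\in W_j$, so $\operatorname{vol}W_j\ge\sqrt\varepsilon\,a/m$. Hence $\operatorname{vol}X_j\le c\,\delta\operatorname{vol}W_j$. Using $X_j$ in (7), we obtain

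$$\sum_j\mathbb EI_j\le c\,\delta^{1-k}\varepsilon^{(\ell-2)/2}\sum_j\operatorname{vol}W_j\le c\,\delta^{1-k}\varepsilon^{\ell/2}.\tag{8}$$

Comparison with (5) proves (b).

(c) If $(x,y,\xi)$ is a witness for $A$, so is $e^{i\varphi}(x,y,\xi)$. If the latter is assigned to $j$, then (4) places $e^{i\varphi}\xi$ within $12\sqrt\varepsilon$ of $\xi_j$ or of $-\xi_j$. As $\varphi$ varies, at least $c\,\varepsilon^{-1/2}$ different indices therefore occur. Each of them satisfies (5), so (8) gives (c). ∎

LEMMA 2. *Let $\theta$ be an integer that is at least $k+1$, $2k$ or $k$ in cases* (a), (b), (c) *respectively. For almost every $A$, the subspace $L=AV$ satisfies*

$$\operatorname{dist}\bigl(x,C\cap(y+L)\bigr)\le c\,\omega_\theta(|\Pi(x-y)|)\qquad(x,y\in C),\tag{9}$$

*with $c$ independent of $x$ and $y$.*

Proof. Write $\omega=\omega_\theta$. For large $j$, apply Lemma 1 with $\varepsilon=2^{-j}$ and $\delta=\omega(2^{-j})$. The three bounds are $O(j^{1-2\theta})$, $O(j^{-\theta})$ and $O(j^{-2\theta})$, and all are summable. Apply the Borel–Cantelli lemma for each integer $\tau$. For almost every $A$ we obtain

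$$|x-y|\le c\,\omega\bigl(\sigma_C(\xi)-\langle\xi,x\rangle\bigr)\qquad(x,y\in C,\ x-y\in L,\ \xi\perp L,\ |\xi|=1).\tag{10}$$

Here a chord longer than $\delta$ is shortened to a witness, and large values of the argument of $\omega$ are covered by the boundedness of $C$.

Suppose that $\Pi C$ has empty interior in $L^\perp$. Then some unit $\xi\perp L$ is constant on $C$. By (10), $\Pi$ is injective on $C$, hence on its affine hull, and (9) follows.

Otherwise, translate $C$ so that $0\in C$ and $\Pi C$ contains the ball of radius $r>0$ in $L^\perp$. Let $d$ be the distance from $\Pi x$ to the boundary of $\Pi C$. Then $d=\sigma_C(\xi)-\langle\xi,x\rangle$ for some unit $\xi\perp L$. We claim that

$$|x-y|\le c\,\omega\bigl(d+|\Pi(x-y)|\bigr)\qquad(x,y\in C).\tag{11}$$

By (10), we may assume that $\varepsilon=|\Pi(x-y)|>0$. Put $t=\varepsilon/(r+\varepsilon)$, and take $w\in C$ with $\Pi w=r\Pi(x-y)/\varepsilon$. The points $(1-t)x$ and $(1-t)y+tw$ of $C$ have the same projection. By (10), their distance is at most $c\,\omega(d+c\varepsilon)$. They lie within $c\varepsilon$ of $x$ and $y$ respectively, which proves (11).

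If $d\le\varepsilon$, then (11) implies (9). If $d>\varepsilon>0$, choose $y'\in C$ with $\Pi y'=\Pi x+(d/\varepsilon)\Pi(y-x)$. The point $x+(\varepsilon/d)(y'-x)$ belongs to $C\cap(y+L)$. By (11), its distance from $x$ is at most $c(\varepsilon/d)\omega(2d)\le c\,\omega(2\varepsilon)$. The case $\varepsilon=0$ of (9) is trivial. ∎

We next pass from subspaces to the constraints of Problem P. Put $Q=AT$. For a compact convex set $C$ meeting $Q-b$, define

$$\Omega_{C,b}(\varepsilon)=\sup\{\operatorname{dist}(x,C\cap(Q-b))\mid x\in C\cap(Q-y),\ |y-b|\le\varepsilon\}.$$

This function is bounded and vanishes at $0$. By compactness it tends to $0$ with $\varepsilon$.

LEMMA 3. *For every $A$ and every $\rho>0$, there are an integer $r$ and a constant $c$ with the following property. If $|b|\le\rho$ and $Z(b)\ne\emptyset$, then $C=(S-M)\cap rB$ meets $Q-b$, and*

$$\operatorname{dist}(z,Z(b))\le c\bigl(|y-b|+\Omega_{C,b}(|y-b|)\bigr)\qquad(z\in Z(y)).$$

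Proof. For each orthant $O$ of $\mathbb R^{2m}$, the cone $\{(z,y)\mid y\in O,\ z\in Z_0(y)\}$ is finitely generated. Separate its generators with $y=0$ from the others. The $\ell^1$ norm is additive on $O$, so each $z\in Z_0(y)$ is the sum of an element of $Z_0(0)$ and an element of $Z_0(y)$ of norm at most $c|y|$.

Since $Z(y)=\bigcup_{\mu\in M}Z_0(y-\mu)$, each $z\in Z(y)$ can be written as

$$z=z_1+d,\qquad z_1\in Z(y),\quad|z_1|\le c(1+|y|),\quad d\in Z_0(0).\tag{12}$$

Note also that $Z(b)+d\subset Z(b)$.

Choose $r$ so that $|Az_1-y|\le r$ in (12) whenever $|y|\le\rho+1$. Taking $y=b$ shows that $C$ meets $Q-b$, and that $Z(b)$ has an element $z_*$ of norm at most $c(1+\rho)$.

Let $\varepsilon=|y-b|$. If $\varepsilon>1$, then $\operatorname{dist}(z,Z(b))\le|z_1-z_*|\le c\varepsilon$.

If $\varepsilon\le1$, then $x=Az_1-y$ lies in $C\cap(Q-y)$. Choose $x'\in C\cap(Q-b)$ within $\Omega_{C,b}(\varepsilon)$ of $x$. Result 3, with $\{0\}$ in place of $S$, gives $z_2\in T$ such that

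$$Az_2=x'+b,\qquad |z_2-z_1|\le c(\varepsilon+\Omega_{C,b}(\varepsilon)).$$

Then $z_2+d\in Z(b)$, as required. ∎

THEOREM 1. *Given $M,S,T$, there is a null set $\mathcal N\subset\mathbb C^{m\times n}$ with the following property. For $A\notin\mathcal N$ and $\rho>0$, there is $c$ such that*

$$\operatorname{dist}(z,Z(b))\le c\bigl(|y-b|+\omega_\theta(|y-b|)\bigr)$$

*whenever $|b|\le\rho$, $Z(b)\ne\emptyset$ and $z\in Z(y)$. Here $\theta=\theta(AT)$. In the circled case one may take $\theta=\operatorname{codim}AT$.*

Proof. Apply Lemma 2 to all nonempty sets $C=(S-M)\cap rB$ with $r$ an integer, all spans $V$ of faces of $T$ with $0<\dim V<2m$, and all admissible integers $\theta$. Let $\mathcal N$ be the union of the resulting null sets and of the null sets on which $A$ fails to have maximal rank on the span of a face of $T$.

Every face $\Phi$ of $Q$ is the image of the face $T\cap A^{-1}\Phi$ of $T$. Also, $AV$ is complex whenever $V$ is. Thus, for $A\notin\mathcal N$, the span $L$ of every face of $Q$ satisfies (9) with the stated $\theta$. For $L=\{0\}$ and $L=\mathbb C^m$ this is trivial. In the circled case $C$ is circled, so case (c) applies.

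By Lemma 3 it remains to prove that $\Omega_{C,b}\le c\,\omega_\theta$, uniformly in $b$. Let $x\in C\cap(Q-y)$ and $|y-b|\le\varepsilon$. For $0\le t\le1$, put $b_t=y+t(b-y)$. The set $C\cap(Q-b_t)$ is nonempty by convexity. Let $x_t$ be its point nearest to $x$.

The function $\phi(t)=|x-x_t|$ is convex and lower semicontinuous on $[0,1]$, hence continuous, and $\phi(0)=0$. Let $\Phi_t$ be the face of $Q$ with $x_t+b_t$ in its relative interior. Then $x_t$ is a local, and therefore global, nearest point to $x$ in $C\cap(\operatorname{span}\Phi_t-b_t)$.

If $\Phi_t=\Phi_{t'}$, it follows from (9) that $|\phi(t)-\phi(t')|\le c\,\omega_\theta(\varepsilon)$. So the interval $[0,\phi(1)]$ is covered by sets of diameter at most $c\,\omega_\theta(\varepsilon)$, one for each face of $Q$. This gives the required bound on $\phi(1)$. ∎

## Duality

Let $z^0$ be optimal for Problem P, and put $p(y)=\inf\{H(z)\mid z\in Z(y)\}$. By Result 1, $p(b)=H(z^0)$.

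THEOREM 2. *For $R\ge0$,*

$$\Gamma(R)=\sup_y\{p(b)-p(y)-R|y-b|\}.\tag{13}$$

*When this number is finite, the infimum defining $\Gamma(R)$ is attained.*

Proof. Observe that

$$F(z^0)-g(z^0,v)=p(b)-\langle b,v\rangle+\sigma_M(v).$$

If $(z^0,v)$ is dual feasible and $z\in Z(y)$, then $H(z)\ge\langle v,Az\rangle\ge\langle v,y\rangle-\sigma_M(v)$. This proves "$\ge$" in (13).

Suppose that the supremum is a finite number $\beta$. Then $p_R(y)=\inf_{y'}\{p(y')+R|y-y'|\}$ is finite, convex and $R$-Lipschitz. It satisfies $p_R\le p$ and $p_R(b)=p(b)-\beta$. Let $v$ be a subgradient of $p_R$ at $b$, so that $|v|\le R$.

For $z\in T$, $s\in S$ and $\mu\in M$, we have $z\in Z(Az+\mu-s)$. Hence

$$H(z)-\langle v,Az+\mu-s-b\rangle\ge p(b)-\beta.$$

Scaling $s$ gives $v\in S^*$. Scaling $z$ gives $H(z)\ge\langle A^Hv,z\rangle$ on $T$. By separation, the compact convex set $\gamma(z^0)+K-A^Hv$ therefore meets $T^*$, so $(z^0,v)$ is dual feasible. Finally, taking $z=0$ and $s=0$ gives $F(z^0)-g(z^0,v)\le\beta$. ∎

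THEOREM 3. *Fix $M,S,T$, and let $z^0$ be an optimal solution of Problem P.*

(i) *For every $A$, $\Gamma(R)\to0$ as $R\to\infty$, so Problems P and D have the same value. Problem D with $M_0$ in place of $M$ has optimal solutions of the form $(z^0,v)$, with value $F(z^0)$. Problem D itself has an optimal solution of this form if and only if $\sigma_M(v)=\sigma_{M_0}(v)$ for at least one of them.*

(ii) *Let $A$ lie outside the null set $\mathcal N$ of Theorem 1, and put $\theta=\theta(AT)$. For each $\rho>0$ there are $c$ and $R_0$, depending only on $A,M,S,T,\rho$, such that*

$$\Gamma(R)\le c\,R^{-1/(\theta-1)}(\log R)^4\qquad(R\ge R_0).\tag{14}$$

*This holds for all $b,K,f,z^0$ with $|b|\le\rho$, $K\subset\rho B$ and $|\gamma(z^0)|\le\rho$. In the circled case, (14) holds with $\theta=\operatorname{codim}AT$.*

Proof. The function $H$ has Lipschitz constant $\lambda=|\gamma(z^0)|+\max_{\kappa\in K}|\kappa|$. Therefore

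$$p(b)-p(y)\le\lambda\sup_{z\in Z(y)}\operatorname{dist}(z,Z(b))\qquad\text{whenever }Z(y)\ne\emptyset.\tag{15}$$

(i) By (13), (15) and Lemma 3,

$$\Gamma(R)\le\sup_{\varepsilon\ge0}\{c\varepsilon+c\,\Omega_{C,b}(\varepsilon)-R\varepsilon\}.$$

The right side tends to $0$ as $R\to\infty$. Together with Result 1, this gives equality of the values.

Replacing $M$ by $M_0$ does not change $Z(b)$. If $\mu\in M_0$ and $z\in Z_0(y-\mu)$, Result 3 gives

$$\operatorname{dist}(z,Z(b))\le\operatorname{dist}(z,Z_0(b-\mu))\le c|y-b|.$$

By Theorem 2, the modified dual thus attains $F(z^0)$ at some $(z^0,v)$. The two duals have the same constraints, and the modified objective exceeds the original one by $\sigma_M(v)-\sigma_{M_0}(v)\ge0$. The criterion follows.

(ii) By (13), (15) and Theorem 1, for large $R$ we have

$$\Gamma(R)\le\sup_{\varepsilon\ge0}\{c\,\omega_\theta(\varepsilon)-R\varepsilon/2\}.$$

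Put $\alpha=c(2\theta+2\log R)^2$. For $\varepsilon\le R^{-2}$, the expression in braces is at most $\alpha R^{-2/\theta}\le\alpha R^{-1/(\theta-1)}$. For $\varepsilon\ge R^{-2}$, it is at most

$$\alpha\varepsilon^{1/\theta}-R\varepsilon/2\le\alpha(2\alpha/R)^{1/(\theta-1)}.$$

Since $\theta/(\theta-1)\le2$, we obtain (14). ∎

REMARK. Part (i) contains Result 2. Part (ii) applies also when the hypothesis of Result 2 fails and the dual has no optimal solution.

To prove that the exponents are exact, we use three random constructions. A *type* consists of a codimension $k$, with $0<k<2m$, and a row of the following table. In the last two rows $k$ is even. For small $\delta>0$, put $\varrho=1+\delta^2$.

| subspace $L$ | $\theta$ | $w$ | set $\Delta\subset\mathbb C$ |
|---|---|---|---|
| not complex | $k+1$ | $\delta^{k+1}/2$ | the segment $[0,\varrho]$ |
| complex | $2k$ | $\delta^k/2$ | the disc with centre $w$ and radius $\varrho$ |
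| complex (circled case) | $k$ | $\delta^k/2$ | the disc with centre $0$ and radius $\varrho$ |

The doubling in the second row comes from the slight displacement of the disc.

LEMMA 4. *For each type and all small $\delta$, there is a random convex body $N$ with $B\subset N\subset2B$, circled for the third row, that has the following property. For each subspace $L$ of that type, there is an event of probability at least $c>0$ on which we can specify $x,\xi\in N$ with*

$$\xi\perp L,\quad|\xi|=1,\quad x-\xi\in L,\quad|x-\xi|\ge\delta,\quad\sigma_N(\xi)\le1+\delta^\theta.\tag{16}$$

*Conditionally on this event, $\xi$ is uniformly distributed on the unit sphere of $L^\perp$. The constant $c$ is independent of $\delta$ and $L$.*

Proof. Take independent uniform unit vectors $a_1,\dots,a_J\in\mathbb C^m$, with $J$ chosen below. Put

$$N=\operatorname{conv}\Bigl(B\cup\bigcup_j\Delta a_j\Bigr),\qquad\text{where }\Delta a=\{\zeta a\mid\zeta\in\Delta\}.$$

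Call a unit vector $a$ *active* if $s=|\Pi a|$ satisfies $\varrho-w\le1/s\le\varrho$. For an active $a$, choose $\zeta\in\Delta$ with $|\zeta|=1/s$ as follows. In the first and third rows, take $\zeta=1/s$. In the second row, take $\zeta$ on the boundary circle of $\Delta$, with $\operatorname{Im}\zeta\ge0$.

Put $x=\zeta a$ and $\xi=\Pi x=\zeta\Pi a$. Then $|\xi|=1$ and $x-\xi\in L$. Since $w\le\delta^2/2$, we also have $|x-\xi|^2=|\zeta|^2-1\ge\delta^2$.

In the first and third rows, $\sigma_{\Delta a}(\xi)=\varrho s\le1+w$. In the second row, the equation $|\zeta-w|=\varrho$ gives

$$\sigma_{\Delta a}(\xi)=s^2\bigl(\varrho|\zeta|+w\operatorname{Re}\zeta\bigr)=s^2\Bigl(|\zeta|^2+\frac{w^2-(|\zeta|-\varrho)^2}{2}\Bigr)\le1+\frac{w^2}{2}.$$

Thus $\sigma_{\Delta a}(\xi)\le1+\delta^\theta$ in every row.

Let $\ell=2m-k$. For uniform $a$, the variable $1-s^2$ has density proportional to $t^{\ell/2-1}(1-t)^{k/2-1}$. Activity confines it to an interval of length comparable to $w$, on which $t$ is comparable to $\delta^2$. The probability $\pi$ of activity is therefore comparable to $\delta^{\ell-2}w$. This is of order $\delta^{2m-1}$ in the first row and $\delta^{2m-2}$ in the others.

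For a fixed unit vector $\xi$, let $\pi'=\Pr(\sigma_{\Delta a}(\xi)>1)$. In the first row, this event is a spherical cap of radius $O(\delta)$, so $\pi'=O(\delta^{2m-1})$. In the other rows it implies $|\xi^Ha|^2>1-4\delta^2$, so $\pi'\le(4\delta^2)^{m-1}$. Hence $\pi'\le c\pi$ in all cases. Neither probability depends on $L$ or $\xi$.

Take $J=\lfloor1/(2\pi+2\pi')\rfloor$. Consider the event that exactly one $a_j$ is active and that its vector $\xi$ satisfies $\sigma_{\Delta a_h}(\xi)\le1$ for all $h\ne j$. This event implies (16), and its probability is at least

$$J\pi\bigl(1-J(\pi+\pi')\bigr)\ge c.$$

In the first row, the construction commutes with the orthogonal maps that fix $L$ pointwise. In the other rows it commutes with the unitary maps that do so. These groups are transitive on the unit sphere of $L^\perp$, so $\xi$ is conditionally uniform. ∎

THEOREM 4. *Let $S=\{0\}$ and $K=\{0\}$, let $T$ be any polyhedral cone, and let $\psi(R)\to\infty$ as $R\to\infty$. There is a convex body $M\subset\mathbb C^m$ with the following property. For almost every $A$ with $\{0\}\ne AT\ne\mathbb C^m$, there are $b$ and a linear $f$ for which Problem P has an optimal solution and*

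$$\limsup_{R\to\infty}\ \psi(R)\,R^{1/(\theta-1)}\,\Gamma(R)=\infty,\qquad\theta=\theta(AT).\tag{17}$$

*If $T$ is a complex subspace, there is also a circled $M$ for which the same statement holds with $\theta=\operatorname{codim}AT$.*

Proof. *Step 1: the set $M$.* Use the types in the first two rows for the first assertion, and those in the third row for the second. Assign a type to each integer $j\ge1$ so that every type occurs infinitely often, and let $\theta_j$ be its exponent. Choose $\delta_j\to0$, small enough for Lemma 4, such that

$$\psi(R)\ge4^j\qquad\text{for }R\ge1/(32\delta_j).$$

Let $N_j$ be independent random bodies from Lemma 4 with these parameters.

Fix a subspace $L$. Apply the second Borel–Cantelli lemma to a countable base of open sets. Almost surely, the following holds:

(∗) The vectors $\xi_j$ supplied by Lemma 4, at the indices of the type of $L$ where its event occurs, visit every nonempty open subset of the unit sphere of $L^\perp$ infinitely often.

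Property (∗) is a Borel condition on $L$ and the random vectors. By Fubini's theorem, we can fix the $N_j$ so that, for almost every $A$, it holds for all the subspaces $AV$ other than $\{0\}$ and $\mathbb C^m$, where $V$ spans a face of $T$.

Choose strictly convex bodies $N_j'$ with

$$N_j\subset N_j'\subset N_j+\delta_j^{\theta_j}B.$$

The intersection of all balls of one sufficiently large radius containing $N_j$ will do, and it is circled if $N_j$ is. Define

$$M=B+\sum_j2^{-j}N_j'.$$

Each unit vector $\xi$ has a unique maximizer $\mu(\xi)$ on $M$, namely the sum of its maximizers on the summands. This maximizer depends continuously on $\xi$.

*Step 2: one boundary point for infinitely many scales.* Fix $A$ as above, with $\{0\}\ne AT\ne\mathbb C^m$. Let $\Phi$ be a face of $Q=AT$ that determines $\theta$, and let $L$ be its span. From now on, $j$ runs through the indices occurring in (∗).

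Take the two points in (16), multiplied by $2^{-j}$, and add to each the maximizers of $\xi_j$ on all the other summands. We obtain $X_j,Y_j\in M$ with

$$X_j-Y_j\in L,\qquad|X_j-Y_j|\ge2^{-j}\delta_j,\qquad\sigma_M(\xi_j)-\langle\xi_j,X_j\rangle\le\varepsilon_j:=2^{1-j}\delta_j^\theta.\tag{18}$$

Let $\Sigma$ be the boundary of $\Pi M$ in $L^\perp$. Since $\Pi M$ has a ball as a summand, each point of $\Sigma$ has a unique outer unit normal. Thus $\xi\mapsto\Pi\mu(\xi)$ is a homeomorphism from the unit sphere of $L^\perp$ onto $\Sigma$.

By (18), $\Pi X_j$ lies within $\varepsilon_j$ of $\Sigma$. If $\xi_j\to\xi$ along a subsequence, then $X_j\to\mu(\xi)$ along it, by uniqueness of the maximizer. Hence (∗) shows that, for every $j_0$, the open set

$$\bigcup_{j\ge j_0}\{\eta\in\Sigma\mid|\eta-\Pi X_j|<2\varepsilon_j\}$$

is dense in $\Sigma$. By Baire's theorem, the intersection of these sets is dense.

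The normal cone of $Q$ along $\Phi$ has nonempty interior in $L^\perp$. We can therefore choose a unit vector $\xi^0$ in that cone such that $\mu^0=\mu(\xi^0)$ satisfies

$$|\Pi(X_j-\mu^0)|<2\varepsilon_j\qquad\text{for infinitely many }j.\tag{19}$$

*Step 3: the program.* Interchanging $X_j$ and $Y_j$ if necessary, we may assume that $h_j=P_L(X_j-\mu^0)$ has norm at least $2^{-j-1}\delta_j$. Pass to a subsequence of the indices in (19) along which $h_j/|h_j|$ converges to a unit vector $q$. Eventually $\langle q,h_j\rangle\ge2^{-j-2}\delta_j$.

Choose $x^0\in\Phi$ so far inside $\Phi$ that $x^0-h_j\in\Phi$ for all $j$. This is possible because the $h_j$ are bounded and lie in $L$. Put

$$b=x^0+\mu^0,\qquad f(z,\bar z)=q^HAz.$$

If $z\in T$ and $Az+\mu=b$ with $\mu\in M$, then $\langle\xi^0,\mu\rangle\ge\langle\xi^0,\mu^0\rangle$. Hence $\mu=\mu^0$ and $Az=x^0$. So Problem P is feasible, every feasible point is optimal, and $p(b)=\langle q,x^0\rangle$.

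Let $y_j=b+\Pi(X_j-\mu^0)$. Then $y_j-X_j=x^0-h_j\in Q$, so

$$p(y_j)\le p(b)-2^{-j-2}\delta_j.$$

By (13) and (19),

$$\Gamma(R)\ge2^{-j}\bigl(\delta_j/4-4R\delta_j^\theta\bigr).$$

At $R_j=\delta_j^{1-\theta}/32$, this gives

$$\Gamma(R_j)\ge2^{-j-3}\delta_j\ge2^{-j-8}R_j^{-1/(\theta-1)}.$$

Since $R_j\ge1/(32\delta_j)$, we have $R_j\to\infty$ and $\psi(R_j)\ge4^j$. This proves (17). ∎

REMARK. For linear $f$, Problem D does not involve $u$, so other choices of $u$ cannot improve (17). Taking $\psi=\log$ excludes every power better than the one in (14). We do not claim that the logarithmic factor in (14) is optimal, or that the exponent is exact for each $S\ne\{0\}$.

## Special cases

If $M=\{0\}$, then $M_0=M$. Theorem 3(i) then gives dual attainment for every $A$, which is Mond's theorem [9].

If $S=\{0\}$, $T=\mathbb C^n$ and $n<m$, then $\theta=4(m-n)$ for almost every $A$. The exact power of $R$, over all compact convex $M$, is thus $-1/(4(m-n)-1)$.

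If one real variable is added, so that $T=\mathbb C^n\times\mathbb R$, then $AT$ has odd dimension for almost every $A$, and $\theta$ falls to $2(m-n)$. The value $2(m-n)$ is also exact for $T=\mathbb C^n$ when $M$ ranges over circled sets. That class includes the sums of centred complex ellipsoids used in [13].

If $m\ge2$, then $\theta(AT)\le4m-4$ for every polyhedral cone $T$. So for any $M,S,T$ and almost every $A$,

$$\Gamma(R)=O\bigl(R^{-1/(4m-5)}\log^4R\bigr).$$

With $S=\{0\}$, this power is already exact for a single sector $T=\{z\in\mathbb C\mid|\arg z|\le\beta\}$, $0<\beta\le\pi/2$, of the kind considered by Levinson [5]. Indeed, $AT$ then spans a complex line.

Finally, the exceptional set $\mathcal N$ cannot be omitted. Take $m=n=1$, $A=1$, $b=0$, $T=\mathbb R$, $S=K=\{0\}$, $f=z$, and

$$-M=\{s+it\mid|s|\le\tfrac12,\ e^{-1/|s|}\le t\le1\},$$

where $e^{-1/0}=0$. The only feasible point is $0$. Putting $y=-iR^{-2}$ in (13) gives $\Gamma(R)\ge1/(2\log R)-1/R$ for $R\ge e$. Hence no power rate holds for this matrix.
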